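\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\SL}{\mathrm{SL}_2(\rea)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\title{\LARGE \bf Fastest consensus of second-order agents\\ by the choice of the sampling instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This paper determines how fast a sampled-data PD consensus protocol can be made when its gains are fixed and only its sampling instants are designed. The agents are double integrators on a connected, undirected and unweighted graph. They measure their own state continuously and transmit simultaneously, at predetermined instants whose spacing is bounded above but not below. For all positive gains and every bound on the spacing, an exact formula for the best asymptotic decay rate is derived. This rate stays bounded away from zero as the spectral gap vanishes, which no constant period achieves. A single schedule gives such a rate on all graphs, although the transient depends on the graph. Finally, if long enough intervals are allowed, rendezvous in finite time is possible if and only if the local loop is underdamped and the adjacency matrix is nonsingular.

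\section{Introduction}

In the study of multi-agent systems (MAS), irregular sampling is usually treated as a disturbance. One fixes an upper bound on the sampling intervals and looks for conditions under which consensus survives every admissible sequence of instants.

Zareh \emph{et al.} \cite{source} took this approach for a PD protocol in which each agent combines its own current state with sampled states of its neighbors. They gave sufficient conditions in the form of linear matrix inequalities (LMIs), and extended them in \cite{follow} to graphs for which only a bound on the second largest eigenvalue is known. For related protocols, Xiao \emph{et al.} \cite{xiao} studied robustness to asynchronous sampling and delays, and Sevim and Goren-Sumer \cite{sevim} designed gains that tolerate nonuniform sampling.

Fast convergence is usually sought by redesigning the controller. Tuned momentum terms improve the rate of averaging from the order of the spectral gap $g$ to the order of $\sqrt g$; see \cite{berthier} and the references therein. Time-varying weights give consensus in finite time by removing one eigenvalue after another \cite{hendrickx}. Dai \emph{et al.} \cite{dai} obtained finite-time consensus of high-order agents with time-varying gains.

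Here we leave the protocol of \cite{source} and its gains unchanged, and ask what can be achieved by the \emph{best} sequence of sampling instants. This sequence is common to all agents, is fixed in advance, and may contain arbitrarily short intervals. For connected, undirected and unweighted graphs we prove the following.
\begin{itemize}
\item The optimal asymptotic rate is given by an explicit max--min formula, for all positive gains and every upper bound on the intervals (Theorem~\ref{th:main}).
\item One schedule gives a rate of at least a fixed positive constant on every graph (Theorem~\ref{th:universal}). By comparison, continuous communication gives $O(g)$ and the best constant period gives $O(\sqrt g)$. The transient, however, necessarily grows as $g\to0$.
\item Finite-time rendezvous is characterized exactly (Theorem~\ref{th:finite}). With long enough intervals, it is possible if and only if the gains satisfy $k_d^2<4k_p$ and the adjacency matrix is nonsingular.
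\end{itemize}

The optimal rate is a continuous-time version of the lower joint spectral radius, which is intractable for general families of matrices \cite{tsitsiklis}. Our construction exchanges the slow and fast directions of a matrix product, so that its decay is governed by its determinant. This device is due to Ma\~n\'e and Bochi \cite{bochi}, and Bochi and Morris \cite{morris} used it for the lower spectral radius. A similar equalization of exponents underlies stabilization by noise \cite{arnold}. What we add is that, in this protocol, timing alone performs the exchange exactly and in many modes at once, and that the modes where it is unavailable never limit the rate.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:conv} contains the results, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:concl} lists open questions. A controllability lemma is proved in Appendix~A.

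\section{Notation and Preliminaries}\label{sec:notation}

Throughout, a \emph{graph} $\G$ is connected, undirected and unweighted, with $n\ge2$ nodes and no self loops. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$. We write $A_d$ for the adjacency matrix, $\Delta$ for the diagonal matrix of degrees, and $W_d=\Delta^{-1}A_d$. It is well known that $W_d$ is diagonalizable, with eigenvalues
$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1,$$
and that the vector of ones is an eigenvector for $\lambda_1$. The \emph{spectral gap} is $g=1-\lambda_2$.

The spectral radius of a matrix is denoted by $\varrho(\cdot)$ and its Euclidean operator norm by $\|\cdot\|$. The group of real $2\times2$ matrices with determinant one is $\SL$. We set $\ln0=-\infty$ and $\min\emptyset=+\infty$.

Given gains $k_p,k_d>0$, let $\phi$ be the solution of
\begin{equation}\label{eq:phi}
\phi''+k_d\phi'+k_p\phi=0,\qquad \phi(0)=1,\quad\phi'(0)=0,
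\end{equation}
and let $\psi=-\phi'/k_p$. Then $\psi$ solves the same differential equation with $\psi(0)=0$ and $\psi'(0)=1$, and $\psi'=\phi-k_d\psi$. If $k_d^2\ge4k_p$, then $\psi\ge0$ on $[0,\infty)$ and the characteristic polynomial has a root $-q$ with $0<q<k_d$. In that case
\begin{equation}\label{eq:over}
\phi(h)=e^{-qh}+q\psi(h)\ge e^{-k_dh},\qquad h\ge0.
\end{equation}

\section{Problem Statement}\label{sec:problem}

Under the protocol of \cite{source}, the position $x_i$ and the velocity $v_i$ of agent $i$ obey, for $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:protocol}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\frac1{\delta_i}\sum_{j\in\mathcal N_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)-k_px_i(t)-k_dv_i(t).
\end{equation}
The gains $k_p,k_d>0$ and a bound $\bar\tau\in(0,\infty)$ are given. A \emph{schedule} $\Sch$ is a sequence $0=t_0<t_1<\cdots$ that tends to infinity and whose intervals $h_k=t_{k+1}-t_k$ are at most $\bar\tau$. It does not depend on the initial state.

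We measure the distance from a rendezvous at rest by
$$e(t)=\max_{i,j}|x_i(t)-x_j(t)|+\max_i|v_i(t)|.$$
The \emph{rate} of a schedule and the \emph{optimal rate} of a graph are
$$\alpha(\Sch,\G)=\inf_{x(0),v(0)}\ \liminf_{t\to\infty}\frac{-\ln e(t)}{t},\qquad
\alpha^*(\G)=\sup_{\Sch}\alpha(\Sch,\G).$$
If the rate is positive, all positions converge to a common constant at no less than that rate. We say that $\Sch$ gives \emph{finite-time rendezvous in $N$ rounds} if $e(t_N)=0$ for every initial state.

Our aim is to compute $\alpha^*(\G)$ and to decide when finite-time rendezvous is possible.

The problem differs from those in \cite{hendrickx} and \cite{dai} in the freedom left to the designer. For single integrators with a held input, a sampling interval is a step size, and one step can cancel one scalar mode. For higher-order agents, time-varying gains supply several parameters per step. In \eqref{eq:protocol} each step has one parameter, which acts nonlinearly on $n$ two-dimensional modes through matrices that in general do not commute.

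\section{Convergence properties}\label{sec:conv}

We first study what the sampling instants can do to the modes of the system. We then draw the consequences for the MAS.

\subsection{Analysis of the modes}

As in \cite{source}, diagonalizing $W_d$ splits \eqref{eq:protocol} into modes $y=[z\ \ \dot z]^T$, one for each eigenvalue $\lambda$, with
$$\dot y(t)=Ay(t)+\lambda By(t_k),\qquad
A=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\quad
B=\begin{bmatrix}0&0\\k_p&k_d\end{bmatrix}.$$
We write $\mu=1-\lambda$ and $A_\lambda=A+\lambda B$. The matrix $A_\lambda$ has trace $-\mu k_d$ and determinant $\mu k_p$, so it is Hurwitz for $\lambda<1$. Integration gives $y(t_k+h)=M_\lambda(h)y(t_k)$ for $0\le h\le h_k$, where
\begin{equation}\label{eq:M}
M_\lambda(h)=I+\int_0^he^{As}ds\,A_\lambda
=\begin{bmatrix}1-\mu(1-\phi)&\psi+\lambda\frac{k_d}{k_p}(1-\phi)\\ -\mu k_p\psi&\phi-\mu k_d\psi\end{bmatrix}
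\end{equation}
and $\phi,\psi$ are evaluated at $h$. Since $B$ has rank one, the characteristic polynomial of $M_\lambda(h)$ is affine in $\lambda$. From its values at $\lambda=1$ and $\lambda=0$ we get
\begin{equation}\label{eq:char}
\det(\zeta I-M_\lambda(h))=\lambda(\zeta-1)(\zeta-\phi(h))+\mu\det(\zeta I-e^{Ah}).
\end{equation}
In particular,
\begin{equation}\label{eq:D}
D_\lambda(h):=\det M_\lambda(h)=\lambda\phi(h)+(1-\lambda)e^{-k_dh}.
\end{equation}

A \emph{word} is a finite, possibly empty, sequence $w=h_0\cdots h_{N-1}$ of intervals in $(0,\bar\tau]$. Its duration is $|w|=\sum_kh_k$, and products of words denote concatenation. For $\lambda=1$ only the velocity $\dot z$ contributes to $e(t)$, and each interval multiplies it by $\phi(h_k)$. We therefore set
$$\Phi_\lambda(w)=M_\lambda(h_{N-1})\cdots M_\lambda(h_0)\quad(\lambda<1),\qquad
\Phi_1(w)=\prod_k\phi(h_k).$$
The matrices \eqref{eq:M} are bounded on $[0,\bar\tau]$, so
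\begin{equation}\label{eq:rate}
\alpha(\Sch,\G)=\min_i\ \liminf_{N\to\infty}\frac{-\ln\|\Phi_{\lambda_i}(h_0\cdots h_{N-1})\|}{t_N}.
\end{equation}

Two properties of a mode will be used.
\begin{itemize}
\item A value $\lambda\in[-1,1]$ is \emph{persistent} if $D_\lambda>0$ on $[0,\bar\tau]$. Otherwise $D_\lambda$ has a zero in $(0,\bar\tau]$. The value $0$ is always persistent.
\item A value $\lambda\in[-1,1)$ is \emph{turning} if, for some $h\in(0,\bar\tau]$, the number $\varrho(M_\lambda(h))$ is not an eigenvalue of $M_\lambda(h)$. The other values in $[-1,1)$ are \emph{non-turning}.
\end{itemize}

For persistent values we define
\begin{equation}\label{eq:L}
L_\lambda(h)=-\frac{\ln D_\lambda(h)}{2h}\quad(\lambda<1),\qquad
L_1(h)=-\frac{\ln\phi(h)}{h}.
\end{equation}
These functions extend continuously to $[0,\bar\tau]$, with $L_\lambda(0)=\mu k_d/2$. For a nonempty word $w$, let $\nu_w$ be the probability measure that puts mass $h_k/|w|$ at $h_k$ for each $k$. Then, for persistent values,
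\begin{equation}\label{eq:det}
\exp\Big(-|w|\int L_\lambda\,d\nu_w\Big)=
\begin{cases}(\det\Phi_\lambda(w))^{1/2},&\lambda<1,\\ \Phi_1(w),&\lambda=1.\end{cases}
\end{equation}

The first lemma shows that a non-turning mode is faster than the common velocity of the agents.

\begin{lemma}\label{lem:nonturning}
If $\lambda$ is non-turning, then $\varrho(M_\lambda(h))<\phi(h)$ for all $h\in(0,\bar\tau]$. In particular, the value $1$ is then persistent.
\end{lemma}

{\em Proof:} Let $h^*$ be the first zero of $\phi$ in $(0,\bar\tau]$, or $h^*=\bar\tau$ if there is none. Since $(e^{k_dh}\psi)'=e^{k_dh}\phi$, we have $\psi>0$ on $(0,h^*]$. On this interval, \eqref{eq:M} and \eqref{eq:char} give
$$\det(\phi(h)I-M_\lambda(h))=\mu k_p\psi(h)^2>0.$$
Thus $\phi(h)$ is not an eigenvalue of $M_\lambda(h)$. By assumption $\varrho(M_\lambda(h))$ is one, so these two continuous functions never meet on $(0,h^*]$.

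For small $h$ we have $\phi(h)=1-O(h^2)$, while $\varrho(M_\lambda(h))\le1-ch$ for some $c>0$ because $A_\lambda$ is Hurwitz. Hence $\varrho(M_\lambda(h))<\phi(h)$ on all of $(0,h^*]$. This forces $\phi(h^*)>0$, so $\phi$ has no zero in $(0,\bar\tau]$ and $h^*=\bar\tau$. \hfill$\square$

In a turning mode, on the other hand, any vector can be steered into any line.

\begin{lemma}\label{lem:steer}
Let $\lambda\in[-1,1)$ with $\lambda\ne0$.
\begin{itemize}
\item[(i)] The matrices $M_\lambda(h)$, $h\in[0,\bar\tau]$, have no common invariant line in $\mathbb C^2$.
\item[(ii)] If $\lambda$ is turning, then for all $a,b\in\rea^2$ there is a word $s$ with $b^T\Phi_\lambda(s)a=0$.
\item[(iii)] If $\lambda$ is turning and not persistent, then $\Phi_\lambda(w)=0$ for some word $w$.
\end{itemize}
\end{lemma}

{\em Proof:} (i) Such a line would be invariant under $M_\lambda'(0)=A_\lambda$ and $M_\lambda''(0)=AA_\lambda$. Since $A_\lambda$ is invertible and $\lambda\neq0$, it would be invariant under $A$ and $B$. The only invariant line of $A+B$ is spanned by $[1\ \ 0]^T$, and it is not invariant under $A$.

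(ii) The set of all matrices $\Phi_\lambda(s)$ is path connected, because all intervals can be shrunk to zero. If the claim fails, we may therefore assume, changing the sign of $b$ if needed, that $b^T\Phi_\lambda(s)a>0$ for every word $s$.

Let $\mathcal C$ be the closed convex cone generated by the vectors $\Phi_\lambda(s)a$. Every $M_\lambda(h)$ with $h\le\bar\tau$ maps $\mathcal C$ into itself. The cone lies in the half-plane $b^Ty\ge0$ and contains $a$, with $b^Ta>0$. So it is a ray, that half-plane, or a sector with opening in $(0,\pi)$.

In the first two cases, the span of the ray or the boundary of the half-plane is a common invariant line, contrary to (i). In the third case, every $M_\lambda(h)$ has nonnegative entries in the basis formed by the edges of the sector. By the Perron--Frobenius theorem its spectral radius is an eigenvalue, which contradicts the assumption that $\lambda$ is turning.

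(iii) Choose $h\le\bar\tau$ with $D_\lambda(h)=0$ and write $M_\lambda(h)=ab^T$. With $s$ as in (ii), the word $w=h\,s\,h$ gives $\Phi_\lambda(w)=a\,(b^T\Phi_\lambda(s)a)\,b^T=0$. \hfill$\square$

All modes are driven by the same sampling instants. The next lemma, proved in Appendix~A, shows that those which are turning and persistent can nevertheless be controlled independently, up to scale.

\begin{lemma}\label{lem:control}
Let $F$ be a finite set of nonzero values that are turning and persistent, and let $S_\lambda\in\SL$ be given for each $\lambda\in F$. Then there is a word $s$ such that $\Phi_\lambda(s)$ is a positive multiple of $S_\lambda$ for every $\lambda\in F$.
\end{lemma}

We now combine the three lemmas. For a probability measure $\nu$ on $[0,\bar\tau]$, define the target rates
\begin{equation}\label{eq:target}
r_\lambda=\begin{cases}
\int L_1\,d\nu&\text{if $\lambda$ is non-turning},\\
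\int L_\lambda\,d\nu&\text{if $\lambda$ is turning or equal to $1$, and is persistent},\\
+\infty&\text{if $\lambda$ is turning or equal to $1$, and is not persistent}.
\end{cases}
\end{equation}
The first line is well defined by Lemma~\ref{lem:nonturning}.

\begin{lemma}\label{lem:word}
For every finite set $F\subset[-1,1]$ and every $\varepsilon>0$ there is a nonempty word $W$ such that
$$\|\Phi_\lambda(W)\|\le e^{-(r_\lambda-\varepsilon)|W|}\qquad\text{for all }\lambda\in F.$$
\end{lemma}

{\em Proof:} We may assume $1\in F$. Approximate $\nu$ weakly by a probability measure with positive masses $\theta_1,\dots,\theta_l$ at points $\eta_1,\dots,\eta_l$ of $(0,\bar\tau]$. Let $w=\eta_1^{n_1}\cdots\eta_l^{n_l}$, where $\eta_j$ is repeated $n_j=\lceil T\theta_j/\eta_j\rceil$ times. If the approximation is fine enough and $T$ is then taken large enough,
\begin{align}
\int L_\lambda\,d\nu_w&\ge\int L_\lambda\,d\nu-\varepsilon/2&&\text{for persistent }\lambda\in F,\label{eq:w1}\\
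\|\Phi_\lambda(w)\|&\le\Phi_1(w)&&\text{for non-turning }\lambda\in F.\label{eq:w2}
\end{align}
Inequality \eqref{eq:w2} holds because Lemma~\ref{lem:nonturning} gives $\|M_\lambda(\eta_j)^{n_j}\|\le\phi(\eta_j)^{n_j}$ for large $n_j$.

Let $F'$ consist of the nonzero values in $F$ that are turning and persistent. For $\lambda\in F'$, put $S_\lambda=I$ if the eigenvalues of $\Phi_\lambda(w)$ have equal modulus. Otherwise they are real and distinct, and we let $S_\lambda$ be the map with matrix $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ in an eigenbasis of $\Phi_\lambda(w)$. In the latter case $S_\lambda\Phi_\lambda(w)^N$ has trace zero. In both cases, therefore,
\begin{equation}\label{eq:swap}
\varrho\big(S_\lambda\Phi_\lambda(w)^N\big)=(\det\Phi_\lambda(w))^{N/2},\qquad N\ge1.
\end{equation}

Each $\lambda\in F$ with $r_\lambda=\infty$ has a word on which $\Phi_\lambda$ vanishes. This is Lemma~\ref{lem:steer}(iii) if $\lambda<1$, and a zero of $\phi$ serves if $\lambda=1$. Concatenate these words. By Lemma~\ref{lem:control} we can append a further word so that the result $s$ has $\Phi_\lambda(s)$ equal to a positive multiple of $S_\lambda$ for all $\lambda\in F'$.

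The word $s$ does not depend on $N$. We claim that
$$\liminf_{N\to\infty}\frac{-\ln\varrho(\Phi_\lambda(w^Ns))}{|w^Ns|}\ge r_\lambda-\varepsilon/2,\qquad\lambda\in F.$$
If $r_\lambda=\infty$, then $\Phi_\lambda(w^Ns)=0$. If $\lambda=1$ is persistent, the claim follows from \eqref{eq:det} and \eqref{eq:w1}. For non-turning $\lambda$ we use in addition \eqref{eq:w2}, and for $\lambda\in F'$ we use in addition \eqref{eq:swap}. The only remaining case is a turning $\lambda=0$. Then $A$ has nonreal eigenvalues, so $\varrho(e^{At})=e^{-k_dt/2}$, and the claim holds because $M_0(h)=e^{Ah}$ and $L_0\equiv k_d/2$.

Fix a large $N$. By Gelfand's formula, a high enough power of $w^Ns$ is the required word. \hfill$\square$

We close this subsection with two limitations, which serve as benchmarks.

\begin{lemma}\label{lem:limits}
\begin{itemize}
\item[(i)] If $\bar\tau\sqrt{k_pg}<1$, every schedule with a constant period has rate at most $\sqrt{k_pg}/(1-\bar\tau\sqrt{k_pg})$.
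\item[(ii)] Suppose $\lambda_2>0$, start its mode from $z=1$, $\dot z=0$, and let $u=z+(k_d/k_p)\dot z$. Under every schedule,
$$|z(t)-1|\le t\sqrt{k_pg},\qquad |u(t_N)-1|^2\le Ng/\lambda_2 .$$
\end{itemize}
\end{lemma}

{\em Proof:} (i) The eigenvalues $s_1,s_2$ of $A$ satisfy $|1-e^{s_jh}|\le|s_j|h$ and $s_1s_2=k_p$. By \eqref{eq:char}, $|\det(I-M_{\lambda_2}(h))|\le gk_ph^2$. Some eigenvalue of $M_{\lambda_2}(h)$ thus lies within $h\sqrt{k_pg}$ of $1$. The rate is at most $-h^{-1}\ln(1-h\sqrt{k_pg})$, which gives the bound.

(ii) On $[t_k,t_{k+1})$ we have $\ddot z=-k_p\big(gu+\lambda_2(u-u(t_k))\big)$. Hence
$$V=\dot z^2/k_p+gu^2+\lambda_2(u-u(t_k))^2$$
satisfies $\dot V=-2k_d\ddot z^2/k_p^2\le0$. At $t_{k+1}$ it drops by $\lambda_2(u(t_{k+1})-u(t_k))^2$. Since $V(0)=g$, we have $\dot z^2\le k_pg$, and the drops sum to at most $g$. The two bounds follow by integration and by the Cauchy--Schwarz inequality. \hfill$\square$

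With continuous communication the disagreement decays at rate at most $k_dg/2$, since $\tr A_{\lambda_2}=-k_dg$.

\subsection{Consensus among agents}

We can now state the main result. Let $\mathcal P(\G)$ be the set of persistent eigenvalues of $W_d$. For a probability measure $\nu$ on $[0,\bar\tau]$, put
$$R(\nu,\G)=\min_{\lambda\in\mathcal P(\G)}\int L_\lambda\,d\nu .$$

\begin{theorem}\label{th:main}
Let $k_p,k_d,\bar\tau>0$ be arbitrary.
\begin{itemize}
\item[(i)] For every schedule $\Sch$ there is a probability measure $\nu$ such that $\alpha(\Sch,\G)\le R(\nu,\G)$ for all graphs $\G$.
\item[(ii)] For every probability measure $\nu$ there is a schedule $\Sch$ such that $\alpha(\Sch,\G)\ge R(\nu,\G)$ for all graphs $\G$.
\end{itemize}
Consequently the optimal rate is attained, and
\begin{equation}\label{eq:main}
\alpha^*(\G)=\max_\nu\ \min_{\lambda\in\mathcal P(\G)}\ \int L_\lambda(h)\,d\nu(h).
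\end{equation}
On a given graph, every rate smaller than $\alpha^*(\G)$ can be exceeded by repeating one finite word.
\end{theorem}

{\em Proof:} (i) Let $w_N=h_0\cdots h_{N-1}$, and let $\nu$ be a weak limit point of the measures $\nu_{w_N}$. It depends only on $\Sch$. A $2\times2$ matrix satisfies $\|\Phi\|\ge|\det\Phi|^{1/2}$. Hence \eqref{eq:det} gives, for every persistent $\lambda$,
$$\frac{-\ln\|\Phi_\lambda(w_N)\|}{t_N}\le\int L_\lambda\,d\nu_{w_N}.$$
The claim follows from \eqref{eq:rate} and the continuity of $L_\lambda$.

(ii) Up to isomorphism there are countably many graphs, so their eigenvalues can be listed in one sequence. Let $W_j$ be the word of Lemma~\ref{lem:word} for the first $j$ of them and $\varepsilon=1/j$. Choose integers $m_j$ with $m_j|W_j|\ge j(1+|W_{j+1}|)$, and let $\Sch$ have the intervals $W_1^{m_1}W_2^{m_2}\cdots$.

Fix a value $\lambda$ in the list. If $r_\lambda=\infty$, then $\Phi_\lambda(w_N)=0$ for large $N$. Otherwise, split $w_N$ into complete copies of the words $W_j$ and one incomplete copy. If the latter is part of $W_j$ with $j\ge2$, its duration is at most $t_N/(j-1)$, which is $o(t_N)$. Since $\|M_\lambda(h)\|\le e^{Ch}$ for some constant $C$, the incomplete copy contributes at most $o(t_N)$ to the logarithm of the norm. The same is true of the finitely many copies whose design did not include $\lambda$. All other copies obey Lemma~\ref{lem:word} with $\varepsilon\to0$. Thus
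$$\ln\|\Phi_\lambda(w_N)\|\le-r_\lambda t_N+o(t_N).$$
By \eqref{eq:target} and Lemma~\ref{lem:nonturning}, $r_{\lambda_i}\ge R(\nu,\G)$ for every eigenvalue $\lambda_i$ of every graph $\G$. This proves (ii).

The maximum in \eqref{eq:main} exists by weak compactness. The last statement is Lemma~\ref{lem:word}, applied to a maximizing $\nu$ and to the spectrum of $W_d$. \hfill$\square$

The functions $L_\lambda$ do not tend to zero as $\lambda\to1$. This has the following consequence.

\begin{theorem}\label{th:universal}
For all $k_p,k_d,\bar\tau>0$ there are a constant $\alpha_0>0$ and a single schedule whose rate is at least $\alpha_0$ on every graph.

Suppose moreover that $\phi>0$ on $[0,\bar\tau]$ and $\phi(\bar\tau)\ge e^{-k_d\bar\tau}$. This holds for every $\bar\tau$ if $k_d^2\ge4k_p$, and for small $\bar\tau$ otherwise. Then the largest possible constant is
$$\alpha_0=-\frac{\ln\phi(\bar\tau)}{2\bar\tau}.$$
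In this case the schedule can be chosen to be optimal on every graph whose gap is below some $g_0(k_p,k_d,\bar\tau)>0$, and on those graphs
\begin{equation}\label{eq:closed}
\alpha^*(\G)=-\frac1{2\bar\tau}\ln\Big(\lambda_2\phi(\bar\tau)+(1-\lambda_2)e^{-k_d\bar\tau}\Big).
\end{equation}
\end{theorem}

{\em Proof:} Choose $h\in(0,\bar\tau]$ with $e^{-k_dh}\le\phi(h)<1$, as holds for all small $h$. By \eqref{eq:D}, $D_\lambda(h)$ is nondecreasing in $\lambda$ and is at most $\phi(h)$. Every persistent $\lambda$ therefore has
$$L_\lambda(h)\ge-\frac{\ln\phi(h)}{2h}>0.$$
The first statement is Theorem~\ref{th:main}(ii) for the unit mass at $h$.

Now make the additional assumptions. The Wronskian of $\phi$ and $\phi'$ is $\phi\phi''-\phi'^2=-k_pe^{-k_dh}$. Thus $f=-\ln\phi$ satisfies $f(0)=f'(0)=0$ and $f''>0$ on $[0,\bar\tau]$. In particular $\phi(\bar\tau)<1$, so we may take $h=\bar\tau$ above.

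The function $f(h)/h=\int_0^1f'(sh)\,ds$ has a positive derivative on $[0,\bar\tau]$, and $-\ln D_\lambda(h)/(2h)$ is smooth in $(\lambda,h)$ near $\{1\}\times[0,\bar\tau]$. For small $g$, it follows that $\lambda_2$ is persistent and $L_{\lambda_2}$ is increasing. By \eqref{eq:main}, $\alpha^*(\G)\le L_{\lambda_2}(\bar\tau)$.

As $g\to0$ this bound tends to $\alpha_0$, whereas $L_1(\bar\tau)=2\alpha_0$. Every other persistent eigenvalue has $L_\lambda(\bar\tau)\ge L_{\lambda_2}(\bar\tau)$. For small $g$, the unit mass at $\bar\tau$ therefore attains the bound, which proves \eqref{eq:closed}. Long rings have $g\to0$, so $\alpha_0$ cannot be increased. \hfill$\square$

These rates are asymptotic. If $\lambda_2>0$, Lemma~\ref{lem:limits}(ii) shows that any estimate $e(t)\le Ce^{-\alpha t}e(0)$ requires $C\ge\frac12\exp\big(\alpha/(2\sqrt{k_pg})\big)$. A small gap thus still delays convergence, although it no longer forces the eventual rate to be small.

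It remains to examine the case in which \eqref{eq:main} is infinite.

\begin{theorem}\label{th:finite}
\begin{itemize}
\item[(i)] Some schedule gives finite-time rendezvous on $\G$ if and only if each of $D_{\lambda_1},\dots,D_{\lambda_n}$ has a zero in $(0,\bar\tau]$.
\item[(ii)] This holds for some, and then for all larger, $\bar\tau$ if and only if $k_d^2<4k_p$ and $\det A_d\ne0$.
\item[(iii)] When the condition in (i) holds, the least number $N$ of rounds satisfies
$$\frac{\lambda_2}{1-\lambda_2}\le N\le C\sum_{i=2}^n\frac1{1-\lambda_i},$$
where $C$ depends only on $k_p$ and $k_d$.
\end{itemize}
\end{theorem}

{\em Proof:} (i) If an eigenvalue $\lambda$ is persistent, then $\Phi_\lambda(w)$ never vanishes. Suppose that none is. Then no eigenvalue is $0$, and $\phi$ has a first zero $h^*\le\bar\tau$, which gives $\Phi_1(h^*)=0$. By Lemma~\ref{lem:nonturning}, all the other eigenvalues are turning. It suffices to concatenate $h^*$ with the words of Lemma~\ref{lem:steer}(iii).

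(ii) If $k_d^2\ge4k_p$, then $D_1=\phi$ has no zero, by \eqref{eq:over}. If $\det A_d=0$, then $0$ is an eigenvalue of $W_d$, and $D_0$ has no zero. Conversely, for $\lambda\ne0$ the equation $D_\lambda(h)=0$ reads
$$e^{k_dh}\phi(h)=1-1/\lambda .$$
If $k_d^2<4k_p$, the left side oscillates with growing amplitude and takes every real value on $(0,\infty)$.

(iii) The lower bound is trivial for $\lambda_2\le0$. Otherwise it is Lemma~\ref{lem:limits}(ii) with $u(t_N)=0$.

For the upper bound we show that the word $s$ in Lemma~\ref{lem:steer}(ii) can be chosen with $O(1/\mu)$ intervals. Fix $h\le\bar\tau$ and put $f_k=b^TM_\lambda(h)^ka$. Suppose that $f_0,\dots,f_K$ are neither all positive nor all negative. Then $f_kf_{k+1}\le0$ for some $k<K$, and $b^TM_\lambda(\eta)M_\lambda(h)^ka$ vanishes for some $\eta\in[0,h]$. This gives a word with at most $K$ intervals. We find $h$ and $K$ in two cases.

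\emph{Case A: $\lambda<0$.} Take $h=h^*$. Then $M_\lambda(h)$ has trace $\lambda-\mu k_d\psi(h^*)<0$ and determinant $\mu e^{-k_dh^*}>0$. By the Cayley--Hamilton theorem, a combination of $f_0,f_1,f_2$ with positive coefficients vanishes. So $K=2$ works.

\emph{Case B: $0<\lambda<1$.} Take $h=\varepsilon\sqrt\mu$ with $\varepsilon\le h^*$. Conjugating \eqref{eq:M} by $\mathrm{diag}(\sqrt\mu,1)$ gives
$$I+\varepsilon\mu\left(\begin{bmatrix}0&1\\-k_p&-k_d\sqrt\mu\end{bmatrix}+O(\varepsilon)\right),$$
uniformly in $\mu\in(0,1)$. Since $k_d^2<4k_p$, there are $\varepsilon,c>0$, depending only on the gains, for which the eigenvalues are $re^{\pm\mathrm i\theta}$ with $r>0$ and $c\mu\le\theta<\pi$. Then $f_k$ is a constant multiple of $r^k\cos(k\theta+\theta_0)$ for some $\theta_0$, and $K=\lceil\pi/\theta\rceil$ works.

Summing over the eigenvalues proves the bound. \hfill$\square$

\section{Numerical examples}\label{sec:examples}

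The values below are evaluations of the formulas above. We first take the parameters of \cite{source}, namely $k_p=1$, $k_d=2$ and $\bar\tau=1$. Here $\phi(h)=(1+h)e^{-h}$, and Theorem~\ref{th:universal} gives
$$\inf_{\G}\alpha^*(\G)=\frac{1-\ln2}{2}\approx0.153 .$$
On a ring of $1000$ agents, where $g\approx1.97\cdot10^{-5}$, the rates compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Communication & Asymptotic rate\\
\hline
continuous & less than $0.00002$\\
best constant period & less than $0.0045$\\
best schedule & more than $0.153$\\
\hline
\end{tabular}
\end{center}

The six-agent graph simulated in \cite{source} has the eigenvalues $1$, $0$, $-1/2$ and $\cos(2\pi j/7)$ for $j=1,2,3$. The function $L_1$ is increasing, and $D_{\lambda_2}(1)\approx0.510$ is smaller than $\phi(1)^2\approx0.541$. By \eqref{eq:main},
$$\alpha^*(\G)=L_1(1)=1-\ln2\approx0.307.$$
The value $0.38$ reported there is therefore not a rate of convergence to the common fixed point. The LMIs from which it was obtained do not involve the mode $\lambda_1=1$.

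Finally, let $k_d^2<4k_p$ and let $\bar\tau$ be large enough for the graph at hand. By Theorem~\ref{th:finite} and the classical criteria for $\det A_d\ne0$, a tree admits finite-time rendezvous exactly when it has a perfect matching. A ring admits it exactly when $n$ is not a multiple of $4$. For such rings both bounds in Theorem~\ref{th:finite}(iii) are of order $n^2$, so $\Theta(n^2)$ rounds are necessary and sufficient.

\section{Conclusions and future work}\label{sec:concl}

We have treated the sampling instants of a fixed PD protocol as its only design variable. On connected, undirected and unweighted graphs, the optimal asymptotic rate and the possibility of finite-time rendezvous are both determined by the scalar functions $\lambda\phi(h)+(1-\lambda)e^{-k_dh}$.

Three questions are left open.

--- First, Lemma~\ref{lem:control} gives no bound on the length of its word. We therefore have no upper bound on the transient in Theorems~\ref{th:main} and~\ref{th:universal}, nor on the clock accuracy that they require.

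--- Second, the proofs use arbitrarily short intervals. The optimal rate under a minimum spacing is not determined here.

--- Third, the schedule that serves all graphs relies on there being countably many of them. The argument does not cover a continuum of uncertain edge weights.

\section*{Appendix A}

This appendix proves Lemma~\ref{lem:control}. Let $m=|F|\ge1$, and let $G=\SL^m$, with Lie algebra $\mathfrak g$. Since the values in $F$ are persistent,
$$\Gamma(h)=\big(D_\lambda(h)^{-1/2}M_\lambda(h)\big)_{\lambda\in F},\qquad h\in[0,\bar\tau],$$
is a smooth curve in $G$ that starts at the identity. Let $\Sigma$ be the semigroup it generates. We must show that $\Sigma=G$.

Step~2 below is the usual maximal-rank argument for accessibility, as in \cite{jakubczyk}. Step~3 is a direct argument in the spirit of the theory of semigroups with interior points \cite{sanmartin}. Step~1 uses the Goursat--Ribet lemma \cite{ribet}, in the following form. \emph{If a subalgebra of a finite direct sum of simple Lie algebras projects onto each summand, then either it is the whole sum, or its projection on some pair of summands is the graph of an isomorphism.}

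\subsection*{Step 1: The curve generates a dense subgroup}

Let $H$ be the closure of the group generated by the curve. It is a connected closed subgroup of $G$. Let $\mathfrak h$ be its Lie algebra.

A proper subalgebra of $\mathfrak{sl}_2(\rea)$ is solvable, so it has an invariant line in $\mathbb C^2$. If the projection of $\mathfrak h$ on a summand were proper, that line would be invariant under the corresponding projection of $H$. This contradicts Lemma~\ref{lem:steer}(i). Hence $\mathfrak h$ projects onto every summand.

Suppose that $\mathfrak h\ne\mathfrak g$. Every automorphism of $\mathfrak{sl}_2(\rea)$ is conjugation by an invertible matrix. By the Goursat--Ribet lemma and the connectedness of $H$, there are then distinct $\lambda,\lambda'\in F$ whose components of $\Gamma(h)$ are similar for all $h\in[0,\bar\tau]$. Comparing traces gives
\begin{equation}\label{eq:traces}
(\tr M_\lambda(h))^2D_{\lambda'}(h)=(\tr M_{\lambda'}(h))^2D_\lambda(h).
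\end{equation}
Both sides are analytic, so \eqref{eq:traces} holds for all $h\ge0$.

By \eqref{eq:M}, $\tr M_\lambda(h)\to\lambda$ as $h\to\infty$. The eigenvalues of $A$ have real part greater than $-k_d$, so $e^{k_dh}|\phi(h)|\to\infty$ along some sequence $h\to\infty$. Along it, $D_\lambda(h)/\phi(h)\to\lambda$. Dividing \eqref{eq:traces} by $\phi(h)$, we obtain $\lambda^2\lambda'=\lambda'^2\lambda$. This is impossible for distinct nonzero values. Thus $H=G$.

\subsection*{Step 2: The semigroup has interior points}

Let $\xi(h)=\Gamma'(h)\Gamma(h)^{-1}\in\mathfrak g$. The components of $\xi(0)$ are the traceless parts of the matrices $A_\lambda$, which are nonzero. Fix $\eta\in(0,\bar\tau)$ such that all components of $\xi(\eta)$ are nonzero.

Let $Y$ be the span of the vectors $\Ad(\sigma')\xi(\eta)$, where $\sigma'$ ranges over the finite, possibly empty, products of elements $\Gamma(h)$ with $0<h<\bar\tau$. This space is invariant under each such $\Ad(\Gamma(h))$, and hence under its inverse. By Step~1 it is invariant under $\Ad(G)$. So $Y$ is an ideal with a nonzero projection on every summand, which means that $Y=\mathfrak g$.

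Consider the maps $(h_1,\dots,h_N)\mapsto\Gamma(h_1)\cdots\Gamma(h_N)$ on $(0,\bar\tau)^N$. After right translation to the identity, the image of the differential is
$$Z=\mathrm{span}\big\{\Ad\big(\Gamma(h_1)\cdots\Gamma(h_{k-1})\big)\xi(h_k):\ 1\le k\le N\big\}.$$
Choose $N$ and the point so that $\dim Z$ is maximal, and let $\sigma$ be the corresponding product. Appending factors on the right cannot enlarge $Z$, so $\Ad(\sigma)Y\subset Z$. Hence $Z=\mathfrak g$. The map is a submersion at that point, and the interior $U$ of $\Sigma$ is nonempty.

\subsection*{Step 3: The identity is an interior point}

We prove $\Sigma=G$ by induction on $m$. Write $G=G'\times\SL$, where $G'$ is trivial if $m=1$. By the induction hypothesis, $\Sigma$ projects onto $G'$. Since $\Sigma U\subset U$, so does $U$. The sets
$$U_p=\{X\in\SL:(p,X)\in U\},\qquad p\in G',$$
are therefore open and nonempty, and $U_pU_{p'}\subset U_{pp'}$.

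It suffices to find a matrix of finite order in $U_I$, where $I$ is the identity of $G'$. Indeed, $U$ then contains the identity of $G$, and a semigroup that contains a neighborhood of the identity of a connected group is the whole group.

Matrices of finite order are dense among those with $|\tr X|<2$. So we are done if $U_I$ contains a matrix of the latter kind. Otherwise the open set $U_I$ contains a matrix $X$ with $|\tr X|>2$. We use a basis in which $X=\mathrm{diag}(\beta,1/\beta)$ with $|\beta|>1$.

By Lemma~\ref{lem:steer}(ii), applied to the last factor, there is $(p,Q_0)\in\Sigma$ with $(Q_0)_{11}=0$. Then $Q_0X$ belongs to $U_p$. Its $(1,1)$ entry is zero, so its $(1,2)$ entry is not. For small $\theta_0>0$, the arc
$$Q(\theta)=Q_0X\begin{bmatrix}1&0\\\theta&1\end{bmatrix},\qquad|\theta|\le\theta_0,$$
lies in $U_p$, and $Q(\theta)_{11}$ has opposite signs at its two ends.

Choose $Q'$ in the open set $U_{p^{-1}}$ with $Q'_{11}\ne0$. For every $N\ge1$, the matrix $X^NQ(\theta)X^NQ'$ belongs to $U_I$, and
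$$\tr\big(X^NQ(\theta)X^NQ'\big)=\beta^{2N}Q(\theta)_{11}Q'_{11}+O(1)\qquad\text{as }N\to\infty.$$
For large $N$ this trace has opposite signs at $\theta=\pm\theta_0$, so it vanishes for some $\theta$. A matrix in $\SL$ with trace zero has order four. This completes the proof. \hfill$\square$

\end{document}
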